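\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\RR{\mathbb{R}}
\def\P{{\rm Pr}}
\def\E{{\rm E}}
\def\bg{\bar\gamma}
\def\ii{{\rm i}}
\def\V{\mathcal{V}}

\begin{document}

\title{Sharp Asymptotics for the Leakage Queue:\\
Large Storage, Slow Self-discharge, and\\
Light-Tailed Markov-Modulated Charge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A storage device that loses a fraction $\gamma$ of its content in every
time slot is described by the leakage queue of Raeis, Burchard, and
Liebeherr. For an i.i.d.\ net charge, they give a Gaussian approximation
when leakage limits the stored energy, and a martingale bound when the
capacity $C$ does. We determine both tails of the steady-state
distribution, including the underflow and overflow probabilities, up to a
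factor $1+o(1)$ as $\gamma\to0$ and $C\to\infty$. A single formula holds
uniformly over both regimes and the transition between them: the queue is
equivalent to the unconstrained system, conditioned on an interval whose
endpoints are bounded shifts of $0$ and $C$. The net charge may be
modulated by a finite irreducible Markov chain. We assume that it has no
atoms and has exponential moments, and that the drifts at the empty and
the full level stay in a compact set where Cram\'er's equation is
solvable. The formula shows that the earlier martingale bound is too large
by an exponential factor, and that the Gaussian estimate of underflow is
not asymptotically exact even for Gaussian input.
\end{abstract}

\section{Introduction}

The owner of a wind turbine or a solar panel who buys a storage device
wants to know how often the device will be empty, and how often it will
have to turn energy away. Both events should be rare, so a useful estimate
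of their probabilities must have a small \emph{relative} error. For
flywheels and supercapacitors, such an estimate has to account for
self-discharge, which drains the device at a rate proportional to its
content.

Raeis, Burchard, and Liebeherr~\cite{RBL} studied this problem in the
\emph{leakage queue}, a buffer of capacity $C$ that loses a fraction
$\gamma$ of its content per slot and receives an i.i.d.\ net charge of
mean $\mu>0$. They compared the stored energy $B$ with the content $B^r$
of a \emph{reference system} without boundaries, and distinguished two
regimes. In the \emph{leakage-dominated regime} $C>\mu/\gamma$, they
estimate the underflow and overflow probabilities by Gaussian tails, on
the strength of a central limit theorem for $B^r$ as $\gamma\to0$
\cite[Theorem~3]{RBL}. In the \emph{capacity-dominated regime}
$C<\mu/\gamma$, they bound the underflow probability by $e^{-\theta^*C}$,
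where $\theta^*$ is the Cram\'er exponent at the full level
\cite[Theorem~4]{RBL}. The first result does not control small
probabilities, the second has no matching lower bound, and neither
describes the transition at $C\approx\mu/\gamma$. A better martingale
analysis and an extension to dependent input are left as open problems.

In this paper we find the exact asymptotics. We let $\gamma\to0$ and
$C\to\infty$, where $C$ may grow arbitrarily slowly. The net charge is
modulated by a finite irreducible Markov chain, has no atoms, and has
exponential moments. The drifts $\mu$ and $w=\mu-\gamma C$ at the two
boundaries may vary in any compact interval on which the Cram\'er exponent
$\theta_v$ of a drift $v$ exists. Under these assumptions, we prove the
following.
\begin{itemize}
\item Both tails of $B$ agree, up to a factor $1+o(1)$, with those of
$B^r$ conditioned on an interval $[-\rho^-,C+\rho^+]$. This holds
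uniformly in the level, the capacity, and the mean charge. The shifts
$\rho^\pm$ are bounded, and are defined by random walks without leakage
(Theorem~\ref{thm:main}).

\item For fixed $\mu>0$, the underflow probability is
$\exp\{-\gamma^{-1}\int_{[w]^+}^{\mu}\theta_v\,dv\}$ times a prefactor
that we compute in both regimes and in the transition window. We do the
same for overflow (Corollaries~\ref{cor:leak} and~\ref{cor:cap}).

\item For i.i.d.\ input and fixed $0<w<\mu$, the bound $e^{-\theta^*C}$
exceeds the underflow probability by a factor exponential in $1/\gamma$.
For fixed $w<0<\mu$, even the exact value of $\P(B^r<0)$ overestimates it
by a constant factor.

\item For fixed $\mu>0$, a simple bound on the underflow probability,
valid for all $\gamma$ and $C$, is asymptotically sharp up to a bounded
factor in both regimes (Theorem~\ref{thm:bounds}).
\end{itemize}
We keep the minimal model of~\cite{RBL}, without charging losses or
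control. Our moment assumption is stronger than the finite variance needed
for their central limit theorem, and we obtain no rate of convergence.

Section~\ref{sec:related} reviews earlier work.
Section~\ref{sec:model} sets up the model and states the main theorem,
which is proved in Section~\ref{sec:proof}. Section~\ref{sec:bounds}
derives explicit formulas and bounds, Section~\ref{sec:eval} evaluates them
in an example, and Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}

Imperfect energy storage was analyzed with teletraffic methods
in~\cite{GKR}. The closest work to ours is~\cite{RBL}. Its journal
version~\cite{RBL2} also describes a Gaussian regime, and a martingale
estimate for the other regime. Our theorem numbers and detailed
comparisons refer to~\cite{RBL}.

With infinite capacity, the leakage queue is a reflected AR(1) process.
Boxma, Mandjes, and Reed~\cite{BMR} find its transform when the downward
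jumps are exponential. They also prove a heavy-traffic limit, in which the
steady state is a normal variable conditioned to be positive. This is the
stationary law of the reflected Ornstein--Uhlenbeck process, which is
studied in~\cite{WG,HMS}. Transform solutions for models with dependence
appear in~\cite{DF}. For branching versions of the recursion with
exponential upward jumps and a single barrier, Dimitriou~\cite{Dim}
obtains the exact upper tail at a fixed multiplier, and uniform
logarithmic estimates as the multiplier tends to one. Our theorem extends
the conditioning principle of~\cite{BMR} from weak convergence to
vanishing relative error in the range of large deviations, with two
barriers and Markov input. We are not aware of an earlier result of this
kind, even for general i.i.d.\ input.

Several ideas in the proof are borrowed. The passage from reflection to
absorption is Siegmund duality~\cite{Sieg76,AS}. Harrison~\cite{Harrison}
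used the distribution function of a discounted sum as a martingale in ruin
problems with interest. Accounting for overshoots by moving a boundary is
the idea of Siegmund's corrected diffusion approximation~\cite{Sieg79}.
Integrals of a local Cram\'er exponent appear in the bounds and
logarithmic asymptotics of Asmussen and Nielsen~\cite{AN} for
level-dependent premiums. Discounted sums with a small discount rate, such
as $B^r$, are treated in~\cite{Blanchet,BG}, and we claim no novelty for
the i.i.d.\ case of our estimates on $B^r$. The new part is the uniform
analysis of the two boundaries, conditioned on exits that may be
exponentially unlikely.

\section{A Leakage Queue with Markov-Modulated Charge}\label{sec:model}

\subsection{Dynamics and assumptions}

Let $0<\gamma<1$, $\bg=1-\gamma$, and $0<C<\infty$. With a net charge
$\delta(n)$ in slot $n$, the stored energy evolves by
\begin{equation}\label{eq:rec}
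W(n)=\bg B(n-1)+\delta(n),\qquad B(n)=\min\{[W(n)]^+,C\}.
\end{equation}
The underflow is $l_u(n)=[-W(n)]^+$ and the overflow is
$l_o(n)=[W(n)-C]^+$. We write $\delta(n)=\mu-\xi(n)$. The law of the noise
$\xi$ is fixed throughout, while $\gamma$, $\mu$, and $C$ vary. Unless
stated otherwise, we assume the following.
\begin{itemize}
\item[(A1)] There is a stationary irreducible Markov chain
$(Z(n))_{n\in\mathbb Z}$ on a finite set, with marginal law $\pi$. Given
the chain, the $\xi(n)$ are independent, and $\xi(n)$ has law $G_{Z(n)}$.
Moreover, $\E[\xi(0)]=0$.
\item[(A2)] The laws $G_i$ have no atoms.
\item[(A3)] The functions $m_i(\theta)=\int e^{\theta t}\,dG_i(t)$ are
finite on an open interval $\Theta\ni0$.
\end{itemize}
A chain with one state gives i.i.d.\ input, which includes the Gaussian
and wind models of~\cite{RBL}. The chain may be periodic, so that it can
record the hour of the day.

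The map $B(n-1)\mapsto B(n)$ is a contraction of $[0,C]$. Starting the
queue in the remote past therefore defines a unique stationary solution
of Eq.~\eqref{eq:rec}. We denote its values at time $0$ by $B,W,l_u,l_o$.
It is convenient to count time backwards. We set $Z_k=Z(-k)$ and
$\xi_k=\xi(-k)$, let $Q$ be the transition matrix of $(Z_k)$, and write
$\P_i$ for conditioning on $Z_0=i$. The steady state of the reference
system is
\[
B^r=\sum_{k\ge0}\bg^k\delta(-k)=\frac\mu\gamma-Y,\qquad
Y=\sum_{k\ge0}\bg^k\xi_k .
\]
By (A2), neither $W$ nor $B^r$ has atoms. Define
\[
F(x)=\P(W\le x),\qquad H(x)=\P(B^r\le x),\qquad H_i(x)=\P_i(B^r\le x).
\]
Then $F(x)=\P(B\le x)$ for $0\le x<C$, and
\[
\P(l_u>0)=F(0),\qquad \P(l_o>0)=1-F(C).
\]

For $\theta\in\Theta$, let $e^{K(\theta)}$ be the Perron eigenvalue of the
matrix $M(\theta)=(m_i(\theta)Q_{ij})_{ij}$. Let $r(\theta)$ and
$\ell(\theta)$ be its positive right and left eigenvectors, normalized by
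$\pi\cdot r=\ell\cdot r=1$. Since the eigenvalue is simple, these
functions are smooth. They satisfy $K(0)=K'(0)=0$ and $r(0)=\mathbf 1$.
Also, $K''>0$. Indeed, on a compact subinterval of $\Theta$ the functions
$m_i(\theta)e^{-\varepsilon\theta^2}$ are log-convex for some
$\varepsilon>0$, and the spectral radius inherits log-convexity from the
entries~\cite{Kingman}. Hence
\[
\alpha(\theta)=\frac{K(\theta)}{\theta}=\int_0^1K'(t\theta)\,dt
\]
has a positive derivative, and maps $\Theta$ onto an open interval
$\V\ni0$. For $v\in\V$, set
\[
\theta_v=\alpha^{-1}(v),\qquad I(v)=\int_0^v\theta_y\,dy,\qquad
\sigma^2=K''(0)=2\alpha'(0).
\]
Thus $\theta_v$ solves Cram\'er's equation $K(\theta)=\theta v$, and has
the sign of $v$. For i.i.d.\ Gaussian noise, $\V=\RR$,
$\theta_v=2v/\sigma^2$, and $I(v)=v^2/\sigma^2$.

The mean drift of the queue at level $x$ is $\mu-\gamma x$. It decreases
from $\mu$ at the empty level to
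\[
w=\mu-\gamma C
\]
at the full level. The capacity-dominated regime is $w>0$. For i.i.d.\
input, $\theta_w$ is then the exponent $\theta^*$ of~\cite{RBL}.

\subsection{The dual system and an exit problem}

By \cite[Lemma~1]{RBL}, $C-B(n)$ is a leakage queue with net charge
$\gamma C-\delta(n)$, called the dual system. Passing to it replaces
$(\xi,\mu,w,B^r)$ by $(-\xi,-w,-\mu,C-B^r)$ and preserves (A1)--(A3). It
will therefore suffice to analyze one of the two boundaries.

We next run the linear dynamics backwards from a level $x$. Let $X_0=x$ and
\begin{equation}\label{eq:X}
X_{k+1}=\frac{X_k-\delta(-k)}{\bg}
=X_k+\frac{\xi_k-(\mu-\gamma X_k)}{\bg}.
\end{equation}
The pair $(Z_k,X_k)$ is a Markov chain for the filtration $\mathcal F_k$
generated by $Z_0,\dots,Z_k$ and $\xi_0,\dots,\xi_{k-1}$. Its counterpart
in the dual system is $(Z_k,C-X_k)$. For $0\le x\le b\le C$, let
\[
\tau_b=\inf\{k:X_k\notin[0,b]\},\qquad U_b=\{X_{\tau_b}>b\},\qquad
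\tau=\tau_C .
\]

\begin{lemma}\label{lem:exit}
For $0\le x\le C$, the time $\tau$ is almost surely finite, and
\begin{equation}\label{eq:exit}
F(x)=\P(U_C),\qquad H(x)=\E[H_{Z_\tau}(X_\tau)].
\end{equation}
\end{lemma}

\begin{proof}
Almost surely $\bg^kX_k\to x-B^r\ne0$, so $\tau<\infty$. The inequality
$W(-k)\le X_k$ is equivalent to $B(-k-1)\le X_{k+1}$. The latter holds if
$X_{k+1}>C$, fails if $X_{k+1}<0$, and is equivalent to
$W(-k-1)\le X_{k+1}$ if $0\le X_{k+1}<C$. Since $\P(X_{k+1}=C)=0$,
induction gives the first identity.

Next, $B^r\le x$ is equivalent to $\sum_{j\ge0}\bg^j\delta(-k-j)\le X_k$.
Hence $H_{Z_k}(X_k)=\P(B^r\le x\mid\mathcal F_k)$, for every real $x$.
This is a bounded martingale, and we stop it at $\tau$.
\end{proof}

\subsection{Boundary shifts}

Freezing the drift in Eq.~\eqref{eq:X} at a value $v\in\V$ and setting
$\gamma=0$ gives the walk
\[
S_k=S_k^v=\sum_{j<k}(\xi_j-v),\qquad T_u=\inf\{k:S_k>u\}\quad(u\ge0).
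\]
The process $r_{Z_k}(\theta_v)e^{\theta_vS_k}$ is a positive martingale of
mean one. We use it as a likelihood ratio to define a law $\P^v$. Under
$\P^v$, the sequence $(Z_k,\xi_k)$ is again generated by an irreducible
chain and laws without atoms. The initial law $(\pi_ir_i(\theta_v))_i$
charges every state, and the long-run mean of $\xi_k$ is $K'(\theta_v)$;
see~\cite[Chs.~XI, XIII]{APQ}. So the walk has drift $-v$ under $\P$, and
drift $\theta_v\alpha'(\theta_v)$, of the sign of $v$, under $\P^v$.

\begin{lemma}\label{lem:walk}
Let $v\in\V$ and $L\ge0$.
\begin{enumerate}
\item Under either law, $\sup_kS_k=\infty$ almost surely if the drift is
nonnegative. If it is negative, then $S_k\to-\infty$, and $T_0=\infty$ has
positive probability.
\item $\P_i(T_L<\infty)>0$ for every $i$.
\item With positive $\P$-probability, the walk exceeds $L$ before it
becomes negative. The same holds for $-S_k$.
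\end{enumerate}
\end{lemma}

\begin{proof}
Observed at the returns of $Z$ to a fixed state, $S$ is a nondegenerate
random walk whose mean is a positive multiple of the drift. It is
unbounded above if this mean is nonnegative. For a negative drift,
$S_k\to-\infty$ by the ergodic theorem. Then some fixed time is the time
of the maximum with positive probability, and the walk restarted there
never becomes positive. This gives 1).

One of the two laws has nonnegative drift, and they are equivalent on each
$\mathcal F_k$. This gives 2). For 3), choose $n$ with $\P(S_n>L)>0$,
restart the walk at the time of the minimum of $S_0,\dots,S_n$, and use
stationarity. The same argument applies to the noise $-\xi$.
\end{proof}

Define
\[
\phi_v(i,t)=\frac{r_i(\theta_v)e^{\theta_vt}-1}{\theta_v}\quad(v\ne0),
\qquad \phi_0(i,t)=t+r_i'(0).
\]
This function is continuous in $(v,t)$, and $\phi_v(Z_k,S_k)$ is a
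martingale of mean zero. We define $\kappa^+$ and the \emph{boundary
shift} $\rho^+$ by
\begin{equation}\label{eq:rho}
\kappa^+(v,u)=\E\bigl[\phi_v(Z_{T_u},S_{T_u}-u)\mid T_u<\infty\bigr]
=\int_0^{\rho^+(v,u)}e^{\theta_vt}\,dt .
\end{equation}
For $v\neq0$, the change of measure turns this into
\begin{equation}\label{eq:rho2}
e^{\theta_v(u+\rho^+(v,u))}=\frac{\P^v(T_u<\infty)}{\P(T_u<\infty)} .
\end{equation}
For $v>0$, the shift is thus the correction that makes the exponential
bound for a queue without leakage exact:
$\P(\sup_kS_k>u)=e^{-\theta_v(u+\rho^+(v,u))}$. For $v=0$ and i.i.d.\
noise, it is the mean overshoot. Finally, let $\kappa^-(v,u)$ and
$\rho^-(v,u)$ be the values of $\kappa^+(-v,u)$ and $\rho^+(-v,u)$ for the
noise $-\xi$. None of these functions depends on $\gamma$.

\subsection{One formula for both regimes}

Fix a compact interval $J\subset\V$. We call a sequence of parameters
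$(\gamma,\mu,C,x)$ \emph{admissible} if
\[
\gamma\to0,\qquad C\to\infty,\qquad \mu,w\in J,\qquad 0\le x\le C .
\]
We suppress the index of the sequence, and write $a\sim b$ for $a/b\to1$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). The functions $\rho^\pm$ extend continuously to
$J\times[0,\infty]$, and in particular are bounded there. Let
\[
D_x=\bigl[-\rho^-(\mu,x),\;C+\rho^+(w,C-x)\bigr].
\]
Along every admissible sequence,
\begin{equation}\label{eq:main}
F(x)\sim\P(B^r\le x\mid B^r\in D_x),\qquad
1-F(x)\sim\P(B^r>x\mid B^r\in D_x).
\end{equation}
\end{theorem}

Since the sequence is arbitrary, the relative errors vanish uniformly. The
drifts $\mu$ and $w$ may have either sign, and may tend to zero at any
rate. The choices $x=0$ and $x=C$ give the underflow and overflow
probabilities.

\section{Local Estimates and Convergence}\label{sec:proof}

In view of Lemma~\ref{lem:exit}, we need to know the functions $H_i$ near
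a boundary, and the law of the exit point. We treat them in turn.
Enlarging $J$, we may assume that $0$ is in its interior. Constants
$c,c_0,c_1,\dots$ are positive and do not depend on $(\gamma,\mu,C,x)$.

\subsection{The reference system}

Set
\[
A(\theta)=\int_0^\theta\alpha(t)\,dt,\qquad
g(\theta)=\exp\Bigl\{-\int_0^\theta\ell(t)\cdot r'(t)\,dt\Bigr\}.
\]
Note that $I(v)=v\theta_v-A(\theta_v)$, and that $g=r=1$ for i.i.d.\
noise. The role of a density of $B^r$, at the level where the drift is
$v$, will be played by
\begin{equation}\label{eq:f}
f_\gamma(v)=g(\theta_v)\sqrt{\frac{\gamma}{2\pi\alpha'(\theta_v)}}\,
\exp\Bigl\{-\Bigl(\frac1\gamma-\frac12\Bigr)I(v)\Bigr\}.
\end{equation}

\begin{lemma}\label{lem:mgf}
As $\gamma\to0$, uniformly for $\theta$ in compact subsets of $\Theta$,
\[
\E_i[e^{\theta Y}]=g(\theta)r_i(\theta)
\exp\Bigl\{\frac{A(\theta)}\gamma+\frac{I(\alpha(\theta))}2
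+O(\gamma)\Bigr\}.
\]
\end{lemma}

\begin{proof}
We use a first-order adiabatic approximation. Let $\hat M=e^{-K}M$ and
$\hat r=gr$. Then $\hat M\hat r=\hat r$, and
$\ell\cdot\hat M\hat r'=\ell\cdot\hat r'=0$ by the choice of $g$. The
eigenvalue $1$ of $\hat M$ is simple, so $\hat M-{\rm Id}$ is invertible
on the kernel of $\ell$. Hence there is a smooth vector function $y$ with
$(\hat M-{\rm Id})y=\hat M\hat r'$. Put
$r^\gamma(\theta)=\hat r(\theta)+\gamma\theta y(\theta)$. By Taylor's
formula,
\[
\hat M(\theta)\,r^\gamma(\bg\theta)
=\hat r+\gamma\theta\hat My-\gamma\theta\hat M\hat r'
+O(\gamma^2|\theta|)
=r^\gamma(\theta)+O(\gamma^2|\theta|).
\]
The entries of $r^\gamma$ are bounded away from zero for small $\gamma$,
so the error is a factor $e^{O(\gamma^2|\theta|)}$ in each entry. Let
$t_k=\bg^k\theta$. Since the matrices are nonnegative and
$\sum_k|t_k|=|\theta|/\gamma$, iteration gives, entry by entry,
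\[
\hat M(t_0)\cdots\hat M(t_{n-1})\,r^\gamma(t_n)
=\hat r(\theta)\,e^{O(\gamma)} .
\]
As $n\to\infty$, we have $r^\gamma(t_n)\to\mathbf 1$, and
\[
\bigl(M(t_0)\cdots M(t_{n-1})\mathbf 1\bigr)_i
=\E_i\bigl[e^{\sum_{k<n}t_k\xi_k}\bigr]\to\E_i[e^{\theta Y}].
\]
The limit is justified because, for fixed $\gamma$, the exponentials are
bounded in $L^p$ for some $p>1$. Therefore
$\E_i[e^{\theta Y}]=\hat r_i(\theta)\exp\{\sum_kK(t_k)+O(\gamma)\}$.

It remains to evaluate the sum. Another Taylor expansion gives
\[
A(t_k)-A(t_{k+1})=\gamma K(t_k)
-\frac\gamma2(t_k-t_{k+1})\,t_k\alpha'(t_k)+O(\gamma^3|t_k|).
\]
We sum over $k$ and divide by $\gamma$. The middle terms form a Riemann
sum for $\int_0^\theta t\alpha'(t)\,dt=I(\alpha(\theta))$, with error
$O(\gamma)$. This proves the claim.
\end{proof}

\begin{lemma}\label{lem:local}
Let $\gamma\to0$, and let $\mu$ and $x$ vary so that $v=\mu-\gamma x$
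stays in $J$. For every state $i$, the following hold.
\begin{enumerate}
\item Under $\P_i$, $(B^r-\mu/\gamma)\sqrt{2\gamma}/\sigma$ converges in
distribution to a standard normal variable.
\item Uniformly for $t$ in bounded sets,
\[
H_i(x+t)-H(x)=f_\gamma(v)\bigl(\phi_v(i,t)+o(1)\bigr).
\]
\item For small $\gamma$ and all $t\in\RR$,
\[
|H_i(x+t)-H(x)|\le c\,f_\gamma(v)(1+|t|)(1+e^{\theta_vt}).
\]
\item If $v/\sqrt\gamma\to\infty$, then
$H_i(x)\sim r_i(\theta_v)f_\gamma(v)/\theta_v$.
\end{enumerate}
\end{lemma}

Averaging 2) with respect to $\pi$ gives, for bounded $t$,
\begin{equation}\label{eq:local}
H(x+t)-H(x)=f_\gamma(v)\Bigl(\int_0^te^{\theta_vy}\,dy+o(1)\Bigr).
\end{equation}

\begin{proof}
Passing to subsequences, we may assume that $v$ converges. Write
$\theta=\theta_v$, $s^2=\alpha'(\theta)/\gamma$, and
$R=B^r-x=v/\gamma-Y$. Let $\tilde\P_i$ have density
$e^{\theta Y}/\E_i[e^{\theta Y}]$ with respect to $\P_i$, and define the
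measure $\omega_i=\sqrt{2\pi}\,s\,\tilde\P_i(R\in\cdot\,)$. By
Lemma~\ref{lem:mgf} and Eq.~\eqref{eq:f},
\begin{equation}\label{eq:tilt}
\P_i(R\in dy)=(1+O(\gamma))\,r_i(\theta)f_\gamma(v)\,
e^{\theta y}\,\omega_i(dy),
\end{equation}
where the error does not depend on $y$. The same lemma gives, for real
$t$,
\[
\log\tilde\E_i[e^{-tR/s}]
=\frac{A(\theta+t/s)-A(\theta)-vt/s}{\gamma}+o(1)\to\frac{t^2}2 .
\]
So $R/s$ is asymptotically standard normal under $\tilde\P_i$. The case
$v=0$ is claim 1).

We upgrade this to a local limit theorem by the classical smoothing
argument~\cite[Ch.~10]{Breiman}. Under $\tilde\P_i$ and given the chain,
the $\xi_k$ are independent, with laws $G_{Z_k}$ tilted by $\bg^k\theta$.
For each $L$ and each compact subset of $\Theta$ there is $c_1$ such that
\[
|m_j(\vartheta+\ii t)|\le m_j(\vartheta)\,e^{-c_1t^2}
\]
for all $j$, all $|t|\le L$, and all $\vartheta$ in that subset. For small
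$t$ this holds because the tilted variances are bounded below and the
third moments are bounded above. For the other $t$ it follows from
compactness, since a law without atoms is nonlattice. Multiplying over $k$
and using $\sum_k\bg^{2k}\ge1/(2\gamma)$, we get
\begin{equation}\label{eq:cf}
|\tilde\E_i[e^{\ii tR/s}]|\le e^{-c_2t^2}\qquad(|t|\le Ls).
\end{equation}
Let $\chi$ be continuous and integrable, with a compactly supported
Fourier transform $\hat\chi(t)=\int e^{-\ii ty}\chi(y)\,dy$. Fourier
inversion gives
\[
\int\chi(y-b)\,\omega_i(dy)=\frac1{\sqrt{2\pi}}
\int\hat\chi(t/s)\,e^{-\ii tb/s}\,\tilde\E_i[e^{\ii tR/s}]\,dt .
\]
By Eq.~\eqref{eq:cf}, this is bounded uniformly in $b$, and it tends to
$\int\chi$ whenever $b/s\to0$. We apply this to
$\chi(y)=e^{\ii ay}\chi_0(y)$ for $a\in\RR$, where
$\chi_0(y)=(\sin^2y+\sin^2(\sqrt2y))/y^2$ is strictly positive. L\'evy's
continuity theorem then yields
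\begin{equation}\label{eq:omega}
\sup_b\omega_i([b,b+1])\le c_3,\qquad
\omega_i(b+\cdot\,)\to\text{Lebesgue measure vaguely if }b/s\to0 .
\end{equation}

Eqs.~\eqref{eq:tilt} and~\eqref{eq:omega} show that, for bounded $t$,
\begin{equation}\label{eq:incr}
\frac{H_i(x+t)-H_i(x)}{f_\gamma(v)}=\phi_v(i,t)-\phi_v(i,0)+o(1).
\end{equation}
They also show that the left side is at most
$c_4(1+|t|)(1+e^{\theta t})$ in absolute value, for all $t$.

To compare different states, let $d_i=(H_i(x)-H(x))/f_\gamma(v)$ and
$\eta=(\xi_0-v)/\bg$. The martingale in the proof of Lemma~\ref{lem:exit}
gives $H_i(x)=\E_i[H_{Z_1}(x+\eta)]$. Hence
\begin{align*}
d_i-(Qd)_i&=\E_i\bigl[H_{Z_1}(x+\eta)-H_{Z_1}(x)\bigr]/f_\gamma(v)\\
&=\E_i\bigl[\phi_v(Z_1,\xi_0-v)-\phi_v(Z_1,0)\bigr]+o(1)\\
&=\phi_v(i,0)-(Q\phi_v(\cdot,0))_i+o(1).
\end{align*}
The second line uses Eq.~\eqref{eq:incr} and dominated convergence, which
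applies because $\theta/\bg$ stays in a compact subset of $\Theta$. Both
$d$ and $\phi_v(\cdot,0)$ have mean zero under $\pi$, and ${\rm Id}-Q$ is
injective on such vectors. Thus $d_i=\phi_v(i,0)+o(1)$, which proves 2)
and 3).

For 4), Fubini's theorem gives
\[
\theta\int_{(-\infty,0]}e^{\theta y}\,\omega_i(dy)
=\int_0^\infty e^{-a}\,\theta\,\omega_i([-a/\theta,0])\,da .
\]
The hypothesis implies $\theta s\to\infty$. By Eq.~\eqref{eq:omega}, summed
over unit intervals if $\theta\to0$, the quantity
$\theta\,\omega_i([-a/\theta,0])$ tends to $a$ and is at most
$c_3(a+\theta)$. So the integral tends to $1$, and we conclude with
Eq.~\eqref{eq:tilt}.
\end{proof}

\subsection{Convergence of the overshoot}

If $\mu,w\in J$, then Eq.~\eqref{eq:X} implies the pathwise comparison
\begin{equation}\label{eq:compare}
S_k^{\max J}\le\bg(X_k-x)\le S_k^{w}\qquad(k\le\tau).
\end{equation}
The next lemma is the source of the uniformity in
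Theorem~\ref{thm:main}. It bounds the overshoot \emph{given} an upward
exit, however unlikely that exit is.

\begin{lemma}\label{lem:tight}
Let $\lambda\in\Theta$ with $\lambda>\theta_{\max J}$. There are constants
$c$ and $x_0$ such that, for all small $\gamma$, all $\mu,w\in J$, and all
$0\le x\le b\le C$,
\begin{equation}\label{eq:tight}
e^{-\lambda(b-x)}+\E\bigl[e^{\lambda(X_{\tau_b}-b)};U_b\bigr]
\le c\,\P(U_b).
\end{equation}
If $x\ge x_0$, the same holds under every $\P_i$.
\end{lemma}

\begin{proof}
Write $r_i=r_i(\lambda)$, and let $r_{\min}$ and $r_{\max}$ be the extreme
values. We have
$\E_i[r_{Z_1}e^{\lambda(\xi_0-v)}]=e^{\lambda(\alpha(\lambda)-v)}r_i$,
where $\lambda>0$ and $\alpha(\lambda)>\max J$. Hence there are
$\varepsilon,L,c_1>0$ such that, for small $\gamma$ and all $v\in J$, the
increment $\eta=(\xi_0-v)/\bg$ satisfies
\begin{equation}\label{eq:step}
\E_i[r_{Z_1}e^{\lambda\min\{\eta,L\}}]\ge(1+\varepsilon)r_i,\qquad
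\E_i[e^{\lambda\eta}]\le c_1r_i .
\end{equation}
Consider the bounded function $\Psi(i,y)=r_ie^{\lambda\min\{y-b,L\}}$, and
set
\[
\Sigma=\E\Bigl[\sum_{k<\tau_b}\Psi(Z_k,X_k)\Bigr].
\]
The term $k=0$ gives $r_{\min}e^{-\lambda(b-x)}\le\Sigma$. The second
bound in Eq.~\eqref{eq:step} gives
\[
\E\bigl[e^{\lambda(X_{\tau_b}-b)};U_b\bigr]
\le\sum_{k\ge0}\E\bigl[e^{\lambda(X_{k+1}-b)};k<\tau_b\bigr]
\le c_1\Sigma .
\]
It therefore suffices to bound $\Sigma$ by a multiple of $\P(U_b)$.

For $y\le b$ we have $\min\{y-b+\eta,L\}\ge y-b+\min\{\eta,L\}$. By the
first bound in Eq.~\eqref{eq:step}, each step taken before time $\tau_b$
multiplies the conditional mean of $\Psi$ by at least $1+\varepsilon$.
Summing these gains,
\begin{equation}\label{eq:dynkin}
r_{\min}e^{\lambda(x-b)}+\varepsilon\Sigma
\le\E[\Psi(Z_{\tau_b},X_{\tau_b})]
\le r_{\max}\bigl(e^{\lambda L}\,\P(U_b)+e^{-\lambda b}\bigr).
\end{equation}
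Let $x_0=\lambda^{-1}\log(r_{\max}/r_{\min})$. If $x\ge x_0$, the first
term on the left absorbs the last term on the right. This proves
Eq.~\eqref{eq:tight} for any law of $Z_0$.

Now let $x<x_0$. By Lemma~\ref{lem:walk}, the walk $S^{\max J}$ exceeds
$x_0$ before becoming negative with some probability $p_0>0$. By
Eq.~\eqref{eq:compare}, at that time $X$ either has left $[0,b]$ upwards,
or has not left it and lies in $(x_0,b]$. The strong Markov property and
the case already proved give $\P(U_b)\ge p_0c^{-1}e^{-\lambda b}$. We use
this to bound the last term in Eq.~\eqref{eq:dynkin}, and enlarge $c$.
\end{proof}

\begin{lemma}\label{lem:over}
There are probability laws $\nu_{v,u}$, weakly continuous in
$(v,u)\in J\times[0,\infty]$, with the following properties.
\begin{enumerate}
\item For $u<\infty$, $\nu_{v,u}$ is the law of $(Z_{T_u},S^v_{T_u}-u)$
given $T_u<\infty$.
\item Along any admissible sequence with $(w,C-x)\to(v,u)$, the law of
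$(Z_\tau,X_\tau-C)$ given $U_C$ converges weakly to $\nu_{v,u}$.
\item With $\lambda$ and $c$ as in Lemma~\ref{lem:tight},
$\int e^{\lambda t}\,d\nu_{v,u}(i,t)\le c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every $(v,u)$ is the limit of some admissible sequence. For instance, one
can take $C=\gamma^{-1/2}$ and either $\mu=v$ or $w=v$.

\emph{Step 1: finite $u$.} Here $x\to\infty$ and $\mu-\gamma x\to v$, so
$X_k-x\to S_k^v$ for each $k$, on every sample path. Almost surely no
$S_k^v$ with $k\ge1$ equals $u$. On $\{T_u<\infty\}$, it follows that
eventually $\tau=T_u$ and $U_C$ occurs, and that
$X_\tau-C\to S^v_{T_u}-u$.

The event $\{T_u=\infty\}$ is null unless $v>0$. In that case $w\ge v/2$
eventually, and $S_k^{v/2}<0$ for all $k$ beyond a finite random time.
Eq.~\eqref{eq:compare} excludes an upward exit after this time. On
$\{T_u=\infty\}$, the convergence of $X_k-x$ eventually excludes one
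before it. Thus the indicator of $U_C$ converges almost surely to that of
$\{T_u<\infty\}$. This proves 2) for $u<\infty$, also under each $\P_i$.
Lemma~\ref{lem:tight} and Fatou's lemma now give
\begin{equation}\label{eq:frozen}
\E_i\bigl[e^{\lambda(S_{T_u}-u)}\mid T_u<\infty\bigr]\le c .
\end{equation}

\emph{Step 2: the frozen walk as $u\to\infty$.} We work under $\P$ if
$v\le0$, and under $\P^v$ if $v>0$, so that $\sup_kS_k=\infty$. The states
$Z_k$ at the strict ascending ladder epochs form a Markov chain. The
ladder steps have finite means, by Eq.~\eqref{eq:frozen} and
$\lambda>\max\{\theta_v,0\}$.

This ladder chain has only one recurrent class. To see this, note that
deleting the first step of the walk alters only finitely many ladder
epochs. So the event that the ladder chain is absorbed in a given class is
invariant under the shift of the sequence $(Z_k,\xi_k)$. The stationary
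version of this sequence is ergodic. The event has positive probability
for every recurrent class, and hence probability one.

The right-continuous process $u\mapsto(Z_{T_u},S_{T_u}-u)$ therefore
regenerates at the ladder heights that carry a fixed recurrent state. Its
cycle lengths have finite mean and no atoms. By the limit theorem for
nonlattice regenerative processes~\cite[Ch.~VI.1]{APQ}, it converges in
distribution as $u\to\infty$, and the limit does not depend on $Z_0$.

If $v>0$, we return to $\P_i$ by the change of measure. With
$O=S_{T_u}-u$ and a bounded continuous function $\psi$,
\[
\E_i[\psi(Z_{T_u},O)\mid T_u<\infty]
=\frac{\E_i^v[\psi(Z_{T_u},O)\,e^{-\theta_vO}/r_{Z_{T_u}}(\theta_v)]}
{\E_i^v[e^{-\theta_vO}/r_{Z_{T_u}}(\theta_v)]}.
\]
So for every $v\in J$ the conditional law under $\P_i$ has a weak limit
$\nu_{v,\infty}$ that does not depend on $i$.

\emph{Step 3: infinite $u$.} Choose $\lambda_1<\lambda_2$ to which
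Lemma~\ref{lem:tight} applies, and $\beta\in(\lambda_1/\lambda_2,1)$. Fix
$L>0$ and let $b=C-L$. Eventually $b\ge\max\{x,x_0\}$, and then
$U_C\subset U_b$. Let $\Gamma=\{b<X_{\tau_b}\le b+\beta L\}$.
Lemma~\ref{lem:tight} and the strong Markov property at $\tau_b$ give
\[
\P(U_b\setminus\Gamma)\le c\,e^{-\lambda_2\beta L}\,\P(U_b),\qquad
\P(U_C)\ge c^{-1}e^{-\lambda_1L}\,\P(U_b).
\]
Consequently,
\begin{equation}\label{eq:Gamma}
1-\P(\Gamma\mid U_C)\le c^2e^{-(\beta\lambda_2-\lambda_1)L}.
\end{equation}
Given $\Gamma\cap U_C$, the law of $(Z_\tau,X_\tau-C)$ is a mixture of the
conditional exit laws from starting points $(i,C-u')$ with
$(1-\beta)L\le u'\le L$. Step~1 applies to every convergent sequence of
such points. Hence all limit points of
$\E[\psi(Z_\tau,X_\tau-C)\mid\Gamma\cap U_C]$ lie between the infimum and
the supremum of
\[
\E_i[\psi(Z_{T_{u'}},S^v_{T_{u'}}-u')\mid T_{u'}<\infty]
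\]
over $i$ and $u'\ge(1-\beta)L$. We let $L\to\infty$, and obtain 2) for
$u=\infty$ from Step~2 and Eq.~\eqref{eq:Gamma}.

\emph{Step 4: moments and continuity.} Claim 3) follows from 2) and
Lemma~\ref{lem:tight}. Suppose $(v_n,u_n)\to(v,u)$. By 2), we can choose
for each $n$ parameters with $\gamma<1/n$ and $C>n$ such that $(w,C-x)$ is
within $1/n$ of $(v_n,u_n)$, and the conditional exit law is within $1/n$
of $\nu_{v_n,u_n}$. Here we use any metrics for the two topologies. These
parameters form an admissible sequence, so 2) implies
$\nu_{v_n,u_n}\to\nu_{v,u}$.
\end{proof}

\subsection{Convergence to the conditioned reference system}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\lambda$ as in Lemma~\ref{lem:tight}. Uniformly in $v\in J$, we have
$\phi_v(i,t)=o(e^{\lambda t})$ as $t\to\infty$. By Lemma~\ref{lem:over},
$\kappa^+(v,u)=\int\phi_v\,d\nu_{v,u}$ is finite and continuous on
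$J\times[0,\infty]$. Since $1+\theta_v\phi_v>0$, Eq.~\eqref{eq:rho} then
defines a continuous function $\rho^+$ on this set.

We claim that, for some $c_0>0$,
\begin{equation}\label{eq:pos}
u+\rho^+(v,u)\ge c_0\qquad(v\in J,\ u\ge0).
\end{equation}
As $\rho^+$ is continuous and bounded, it suffices to show that the left
side is positive at each point. For $v\ne0$, Lemma~\ref{lem:walk} shows
that the ratio in Eq.~\eqref{eq:rho2} is larger than one if $v>0$, and
smaller than one if $v<0$, as required. For $v=0$, let
$\Xi_k=\phi_0(Z_k,S_k)$, and let $\zeta$ be the exit time of $S$ from
$[-L,u]$, where $L>2\max_i|r_i'(0)|$. The time $\zeta$ has a geometric
tail, and the increments of $\Xi$ have bounded conditional absolute means.
So $\E[\Xi_\zeta]=0$, and
\[
u+\rho^+(0,u)=\E[\Xi_{T_u}-\Xi_\zeta]
\ge\bigl(L-2\max_i|r_i'(0)|\bigr)\,\P(\zeta<T_u).
\]
This is positive by Lemma~\ref{lem:walk}, which proves
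Eq.~\eqref{eq:pos}.

Now take an admissible sequence. Passing to subsequences, we may assume
that $(w,C-x)\to(v,u)$, and that $(\mu,x)$ also converges in
$J\times[0,\infty]$. Lemma~\ref{lem:tight}, applied to the system and its
dual, shows that $0<F(x)<1$. Let $h_+$ and $h_-$ be the conditional means
of $H_{Z_\tau}(X_\tau)$ given $U_C$ and given its complement. Then
Eq.~\eqref{eq:exit} reads
\begin{equation}\label{eq:odds}
F(x)\,\bigl(h_+-H(x)\bigr)=\bigl(1-F(x)\bigr)\bigl(H(x)-h_-\bigr).
\end{equation}

We apply Lemma~\ref{lem:local} at the level $C$, where the drift is $w$.
By its part 3) and Lemma~\ref{lem:tight}, the variables
$(H_{Z_\tau}(X_\tau)-H(C))/f_\gamma(w)$ are uniformly integrable given
$U_C$. By its part 2) and Lemma~\ref{lem:over},
\[
\frac{h_+-H(C)}{f_\gamma(w)}\to\int\phi_v\,d\nu_{v,u}=\kappa^+(v,u).
\]
Write $\rho^+=\rho^+(w,C-x)$. By Eqs.~\eqref{eq:local} and~\eqref{eq:rho},
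$(H(C+\rho^+)-H(C))/f_\gamma(w)$ has the same limit. Therefore
\[
h_+=H(C+\rho^+)+o(f_\gamma(w)).
\]
On the other hand, Eqs.~\eqref{eq:pos} and~\eqref{eq:local} give,
eventually,
\[
H(C+\rho^+)-H(x)\ge H(C+\rho^+)-H(C+\rho^+-c_0)\ge c_1f_\gamma(w).
\]
The error is thus negligible, and
\[
h_+-H(x)\sim H(C+\rho^+)-H(x).
\]
The same argument in the dual system gives the continuity of $\rho^-$, and
\[
H(x)-h_-\sim H(x)-H(-\rho^-),\qquad\rho^-=\rho^-(\mu,x).
\]
Inserting both relations into Eq.~\eqref{eq:odds}, we obtain
\[
\frac{F(x)}{1-F(x)}\sim
\frac{\P(-\rho^-\le B^r\le x)}{\P(x<B^r\le C+\rho^+)} .
\]
If $a\sim b$ for positive sequences, then $1+a\sim1+b$. Both statements in
Eq.~\eqref{eq:main} follow.
\end{proof}

\section{Underflow and Overflow Probabilities}\label{sec:bounds}

We now make Theorem~\ref{thm:main} explicit. For $v>0$, define the escape
probabilities
\[
p(v)=\P(S_k^v<0\text{ for all }k\ge1),\qquad
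q(v)=\P^v(S_k^v>0\text{ for all }k\ge1).
\]
Both lie in $(0,1)$, by Lemma~\ref{lem:walk} applied to $\xi$ and to
$-\xi$. Eq.~\eqref{eq:rho2} gives
\begin{equation}\label{eq:pq}
p(v)=1-e^{-\theta_v\rho^+(v,0)},\qquad
q(v)=1-e^{-\theta_v\rho^-(v,0)}=\theta_v\,\kappa^-(v,0).
\end{equation}
Moreover, $e^{-\theta_v\rho^+(v,\infty)}$ is the Cram\'er--Lundberg
constant of the walk $S^v$. For i.i.d.\ noise, classical fluctuation
theory~\cite[Ch.~XII]{Feller} evaluates these constants as
\begin{gather*}
\log p(v)=-\sum_{n\ge1}\frac{\P(S_n>0)}n,\qquad
\log q(v)=-\sum_{n\ge1}\frac{\E[e^{\theta_vS_n};S_n\le0]}n,\\
e^{-\theta_v\rho^+(v,\infty)}
=\frac{p(v)\,q(v)}{\theta_v^2\,\alpha'(\theta_v)} .
\end{gather*}

\subsection{Gaussian analysis}

Let $\Phi$ be the standard normal distribution function, and set
\[
z(x)=\frac{\sqrt{2\gamma}}{\sigma}\Bigl(x-\frac\mu\gamma\Bigr),\qquad
\Delta=\Phi(z(C))-\Phi(z(0)).
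\]

\begin{corollary}\label{cor:leak}
Along every admissible sequence with $\liminf\Delta>0$,
\[
\P(l_u>0)\sim\frac{\kappa^-(\mu,0)f_\gamma(\mu)}{\Delta},\qquad
\P(l_o>0)\sim\frac{\kappa^+(w,0)f_\gamma(w)}{\Delta},
\]
and, for $0\le x<C$,
\[
\P(B\le x)=\frac{\Phi(z(x))-\Phi(z(0))}{\Delta}+o(1).
\]
\end{corollary}

For fixed $\mu>0$, the hypothesis says that $w/\sqrt\gamma$ is bounded
above. This covers the leakage-dominated regime and the transition window
$C=\mu/\gamma+O(\gamma^{-1/2})$, and gives
\begin{equation}\label{eq:leak}
\P(l_u>0)\sim\frac{q(\mu)\,f_\gamma(\mu)}{\theta_\mu\,\Phi(z(C))}
\sim\frac{q(\mu)}{\Phi(z(C))}\,\P(B^r<0).
\end{equation}
The corollary also covers heavy traffic, where $\mu$ and $\gamma C$ are
both of order $\sqrt\gamma$.

\begin{proof}
The shifts are bounded, and the normal limit in Lemma~\ref{lem:local}
holds uniformly for the distribution functions. So
$\P(B^r\in D_x)=\Delta+o(1)$, and the last claim follows from
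Theorem~\ref{thm:main}. For the first two claims, we evaluate
$H(0)-H(-\rho^-(\mu,0))$ and $H(C+\rho^+(w,0))-H(C)$ by
Eq.~\eqref{eq:local}. The factors $\kappa^\pm(\cdot,0)$ are bounded away
from zero by Eq.~\eqref{eq:pos}. Eq.~\eqref{eq:leak} follows with
Eq.~\eqref{eq:pq} and part 4) of Lemma~\ref{lem:local}.
\end{proof}

Eq.~\eqref{eq:leak} identifies two errors in the Gaussian estimate
of~\cite{RBL} when $w<0<\mu$ are fixed. Replacing the queue by the
reference system overstates the underflow probability by the factor
$1/q(\mu)$. Replacing the reference system by a normal variable changes
the exponent $I(\mu)/\gamma$ to $\mu^2/(\sigma^2\gamma)$, which is an
exponential error unless $I(\mu)=\mu^2/\sigma^2$.

It also yields a rule for sizing that does not depend on the noise. For
fixed $\mu>0$, the underflow probability at $C=\mu/\gamma$ is
asymptotically twice its value at any fixed $w<0$ in $\V$.

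\subsection{Martingale analysis}

We first find the quantity that a bound in the capacity-dominated regime
has to match.

\begin{corollary}\label{cor:cap}
Along every admissible sequence with fixed $\mu>0$ and
$w/\sqrt\gamma\to\infty$,
\[
\P(l_u>0)\sim q(\mu)\,e^{-\theta_w\rho^+(w,\infty)}\,
\frac{\theta_w\,f_\gamma(\mu)}{\theta_\mu\,f_\gamma(w)},\qquad
\P(l_o>0)\sim p(w).
\]
\end{corollary}

For fixed $\mu>0$, every admissible sequence has a subsequence to which
one of the two corollaries applies. If $w\in(0,\mu)$ is also fixed, then
Eq.~\eqref{eq:f} and $C=(\mu-w)/\gamma$ give
\[
\frac{e^{-\theta_wC}}{\P(l_u>0)}
=\exp\Bigl\{\frac1\gamma\int_w^\mu(\theta_v-\theta_w)\,dv+O(1)\Bigr\}.
\]
The integral is positive. So the bound $e^{-\theta^*C}$ loses an
exponential factor, which no constant prefactor can repair.

\begin{proof}
For bounded $t$, part 4) of Lemma~\ref{lem:local} and
Eq.~\eqref{eq:local} give
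\[
H(t)\sim\frac{f_\gamma(\mu)}{\theta_\mu}e^{\theta_\mu t},\qquad
H(C+t)\sim\frac{f_\gamma(w)}{\theta_w}e^{\theta_wt}.
\]
Since $C+\rho^+$ eventually exceeds any fixed $t$, the first relation
shows that $H(-\rho^-)=o(H(C+\rho^+))$. Hence
\[
\P(B^r\in D_x)\sim\frac{f_\gamma(w)}{\theta_w}\,
e^{\theta_w\rho^+(w,C-x)} .
\]
We take $x=0$ and $x=C$ in Theorem~\ref{thm:main}, with the same
numerators as in Corollary~\ref{cor:leak}. The claims follow from
Eq.~\eqref{eq:pq}, since $\rho^+(w,C)-\rho^+(w,\infty)\to0$ by uniform
continuity.
\end{proof}

The next theorem gives bounds that need no limit. The first is a
two-barrier version of Harrison's argument~\cite{Harrison}. The second is
a discrete-time relative of the bound in~\cite{AN}.

\begin{theorem}\label{thm:bounds}
Let $0<\gamma<1$ and $C>0$.
\begin{enumerate}
\item Under (A1) and (A2),
\begin{equation}\label{eq:b1}
\P(l_u>0)\,\min_i\P_i(B^r\le C)\le\P(B^r<0).
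\end{equation}
If (A3) also holds and $\mu>0$ is fixed, the ratio of the right side to
the left side has a finite upper limit along every admissible sequence.
\item Let $\delta(n)$ be i.i.d.\ with finite mean, possibly with atoms,
and let $\theta>0$ satisfy $\E[e^{-\theta\delta}]<\infty$. Then
\begin{equation}\label{eq:b2}
\P(l_u>0)\le\prod_{k\ge0}
\max\bigl\{\E[e^{-\theta\bg^k\delta}],\;e^{-\theta\bg^k\gamma C}\bigr\}.
\end{equation}
If (A3) holds and $0<\mu\in\V$, then in particular
\begin{equation}\label{eq:b3}
\P(l_u>0)\le\exp\Bigl\{-\frac{\bg}{\gamma}
\int_{[w]^+}^\mu\theta_v\,dv\Bigr\}.
\end{equation}
\end{enumerate}
\end{theorem}

For i.i.d.\ input, Eq.~\eqref{eq:b1} bounds the underflow probability by
$\P(B^r<0\mid B^r\le C)$. For $\theta<\theta^*$, the product in
Eq.~\eqref{eq:b2} equals $e^{-\theta C}$. So this bound contains
$e^{-\theta^*C}$, under the same hypotheses as in~\cite{RBL}. By
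Corollary~\ref{cor:cap}, Eq.~\eqref{eq:b3} is sharp up to a bounded factor
when $0<w<\mu$ are fixed and (A2) holds. Bounds for overflow follow from
the dual system.

\begin{proof}
Lemma~\ref{lem:exit} does not use (A3). We apply it with $x=0$ and note
that $H_{Z_\tau}(X_\tau)\ge\min_iH_i(C)$ on $U_C$. This gives
Eq.~\eqref{eq:b1}. By Lemma~\ref{lem:local}, the left side divided by the
right side tends to $q(\mu)$ in the setting of Eq.~\eqref{eq:leak}. In the
setting of Corollary~\ref{cor:cap}, it is asymptotic to
$q(\mu)e^{-\theta_w\rho^+(w,\infty)}\min_ir_i(\theta_w)$. Both are bounded
away from zero, which proves 1).

For 2), let $X_0=0$ and $t_k=\theta\bg^k$. If $W<0$, then $W(0)<0$ also
for the queue started full at a sufficiently remote time. Let $-k$ be the
last time before $0$ at which that queue is full. By Eq.~\eqref{eq:rec},
\[
0>W(0)\ge\bg^kC+\sum_{j<k}\bg^j\delta(-j)=\bg^k(C-X_k).
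\]
So an underflow forces $X_k>C$ for some $k$. The process
$e^{t_kX_k}/\prod_{j<k}\E[e^{-t_j\delta}]$ is a positive martingale of
mean one. When $X_k>C$, its numerator exceeds
$\prod_{j\ge k}e^{t_j\gamma C}$, so the martingale exceeds the reciprocal
of the product in Eq.~\eqref{eq:b2}. Doob's maximal inequality gives
Eq.~\eqref{eq:b2}.

Finally, take $\theta=\theta_\mu$. The $k$-th factor is $e^{-t_ky(t_k)}$,
where $y(t)=\min\{\mu-\alpha(t),\gamma C\}$ is nonnegative and
nonincreasing on $[0,\theta_\mu]$. Since
$t_k=(\bg/\gamma)(t_{k-1}-t_k)$,
\[
\sum_{k\ge1}t_ky(t_k)\ge\frac\bg\gamma\int_0^{\theta_\mu}y(t)\,dt
=\frac\bg\gamma\int_{[w]^+}^\mu\theta_v\,dv .\qedhere
\]
\end{proof}

\section{Evaluation of a Gaussian Model}\label{sec:eval}

To indicate the size of the corrections, we use the i.i.d.\ Gaussian
example of~\cite{RBL}, with $\mu=0.2$~kWh, $\sigma=1$~kWh, and
$\gamma=0.0093$. Here $B^r$ is exactly normal, with mean $21.5$~kWh and
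standard deviation $7.35$~kWh. For unit variance, one has
$p(v)=q(v)=\sqrt2\,v\,e^{-\beta_0v+O(v^3)}$ as $v\downarrow0$, with
$\beta_0\approx0.583$~\cite{CP}. We therefore use $q(\mu)\approx0.252$,
$\rho^-(\mu,0)\approx0.725$, and $\rho^+(w,C)\approx0.583$.

\begin{table}[h]
\centering
\caption{Formulas for the underflow probability in the Gaussian example.}
\label{tab}
\begin{tabular}{rlll}
\hline
$C$ (kWh) & Method of~\cite{RBL} & Bound from Eq.~\eqref{eq:b1}
& Estimate from Eq.~\eqref{eq:main}\\
\hline
10 & $1.2\times10^{-1}$ ($e^{-\theta^*C}$) & $2.9\times10^{-2}$
& $7.0\times10^{-3}$\\
20 & $5.7\times10^{-1}$ ($e^{-\theta^*C}$) & $4.1\times10^{-3}$
& $1.1\times10^{-3}$\\
40 & $1.7\times10^{-3}$ (Gaussian) & $1.7\times10^{-3}$
& $4.7\times10^{-4}$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab} lists values of the formulas; it contains no simulations,
and the last column is an asymptotic estimate without an error bound. The
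bound $e^{-\theta^*C}$ deteriorates as $C$ approaches $\mu/\gamma$. At
$C=20$~kWh, Eq.~\eqref{eq:b1} improves on it by a factor of more than
$100$. At $C=40$~kWh, the boundary shifts lower the Gaussian estimate by a
factor of about $3.6$.

\section{Conclusions}\label{sec:concl}

For large capacity and slow self-discharge, and under (A1)--(A3) with
drifts in a compact subset of $\V$, the two regimes of the leakage queue
are cases of one asymptotic law. It is the law of the reference system,
conditioned on the storage interval with shifted endpoints. It determines
the exponents and prefactors of the underflow and overflow probabilities,
also for correlated and periodic input.

Several cases remain open. We have not treated bounded capacities, input
with atoms, heavy tails, or stationary input without a finite Markov
structure. A rate of convergence in Theorem~\ref{thm:main} with explicit
constants would turn its estimates into guarantees for a given device.

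\end{document}
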